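# The Complexity of Computing D-Stationary Points of Quadratic DC Programs with Two Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced proximal difference-of-convex (DC) algorithms seek a D-stationary point of $f-g$, where $g$ is a maximum of finitely many smooth convex pieces. We show that two pieces can already make this task as hard as any local search problem. Fix a nonsmooth maximum $g$ of two rational convex quadratics, and let the input $f$ be a convex quadratic restricted to a polytope. If the ranges of the two gradient maps are points or lines in a common plane, a D-stationary point can be computed in polynomial time. In every other case the problem is PLS-complete. The hardness persists when $f$ is affine on the polytope, and for approximate D-stationarity with the tolerance given in binary. For example, $g=\max\{x_1^2,x_2^2\}$ is easy, whereas $g=\max\{x_1^2+x_3,x_2^2\}$ is PLS-complete although each of its pieces alone is easy. For $g=x_1^2+x_2^2+|x_1|$, D-stationarity is PLS-complete while criticality lies in CLS. For more than two pieces we give sufficient conditions for each outcome.

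**Key words.** nonsmooth DC programming, D-stationary point, critical point, computational complexity, PLS-completeness

**AMS subject classifications.** 90C26, 90C20, 90C60, 68Q17

## 1. Introduction

In nonsmooth difference-of-convex (DC) minimization there are several notions of stationarity, and much recent work aims at reaching the stronger ones. This paper studies the cost of doing so for

$$\min_{x\in\Re^n}\{F(x):=f(x)-g(x)\},\qquad f=f_s+f_n,\qquad g=\max_{1\le i\le I}\psi_i. \tag{1.1}$$

We use the following standing assumption, in which "quadratic" means of degree at most two.

*Assumption 1.*

(a) The pieces $\psi_1,\dots,\psi_I$ are fixed convex quadratics on $\Re^k$ with rational coefficients. On $\Re^n$, $n\ge k$, they act on the first $k$ coordinates.

(b) $f_s$ is a convex quadratic on $\Re^n$ with rational coefficients.

(c) $f_n$ is the indicator function of a nonempty bounded rational polyhedron $X=\{x:Ax\le b\}$.

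A point $x$ is *critical* if $\partial f(x)\cap\partial g(x)\ne\emptyset$, and *D-stationary* if $\partial g(x)\subseteq\partial f(x)$. We denote by $\mathrm{DS}(g)$ the problem of finding a rational D-stationary point, given $n$, $f_s$, and $X$. The function $g$ is not part of the input.

The proximal DC algorithm and its extrapolated form [18] guarantee that accumulation points are critical. Pang, Razaviyayn, and Alvarado [16] obtained D-stationarity by solving one convex subproblem for each nearly active piece, and Lu, Zhou, and Sun [13] reduced these subproblems to proximal steps. Lu and Zhou [12] then designed faster nonmonotone methods, together with randomized versions that examine one piece per iteration. Further methods appear in [6, 7, 11, 15]. In this literature the extra cost of D-stationarity is mainly associated with a large $I$. One may therefore hope that, for small $I$, further acceleration could make D-stationary points as cheap as critical points, or as cheap as stationary points of the individual pieces.

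The natural classes for this question are PLS, the class of polynomial local search problems [8], and its subclass CLS $=$ PPAD $\cap$ PLS [4]. Neither is believed to be solvable in polynomial time, and the inclusion is believed to be strict. Fearnley, Goldberg, Hollender, and Savani [5] proved that finding a KKT point of a quadratic program over a polytope is CLS-complete. By [20], two negative eigenvalues suffice for this. These results concern $I=1$.

Stronger hardness is known for other tasks. Finding a local minimizer of a quadratic program is NP-hard [1]. Finding an approximate second-order stationary point of a smooth function on a square, given by a polynomial-time algorithm, is PLS-complete [9]. Testing D-stationarity is co-NP-complete for piecewise affine DC functions when both components are given succinctly in the input [17]. To our knowledge, the complexity of $\mathrm{DS}(g)$ for a fixed nonsmooth $g$ has not been classified.

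We classify it for $I=2$. The answer depends only on the affine subspaces

$$\mathcal G_i=\{\nabla\psi_i(x):x\in\Re^k\}.$$

Suppose that $g=\max\{\psi_1,\psi_2\}$ is nonsmooth. *If $\mathcal G_1$ and $\mathcal G_2$ have dimension at most one and are not skew lines, then $\mathrm{DS}(g)$ is solvable in polynomial time. Otherwise it is PLS-complete.* Four examples follow.

| $g$ | $\mathcal G_1,\ \mathcal G_2$ | $\mathrm{DS}(g)$ |
|---|---|---|
| $x_1^2+\lvert x_2\rvert$ | parallel lines | polynomial |
| $\max\{x_1^2,\ x_2^2\}$ | intersecting lines | polynomial |
| $\max\{x_1^2+x_3,\ x_2^2\}$ | skew lines | PLS-complete |
| $x_1^2+x_2^2+\lvert x_1\rvert$ | planes | PLS-complete |

In the third example, each piece alone gives a polynomially solvable problem. In the fourth, finding a critical point lies in CLS, so a single kink separates the two notions unless PLS $=$ CLS. The hard instances satisfy the assumptions of [12]. Hence no acceleration of those methods can reach tolerance $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$, even for $I=2$, unless all of PLS can be solved in polynomial time (randomized polynomial time, for the randomized methods). Bounds polynomial in $1/\zeta$ are not excluded.

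Section 2 proves membership in PLS, and section 3 treats the polynomial cases. Section 4 shows how linear programs can imitate smooth functions. Section 5 uses this to prove hardness and completes the classification. Section 6 discusses what remains open.

**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[t]_+=\max\{t,0\}$, $F_i=f_s-\psi_i$, and $\mathcal A(x)=\{i:\psi_i(x)=g(x)\}$. The size of rational data is their binary length. For $\zeta\ge0$, a point $x\in X$ is *$\zeta$-D-stationary* if $F'(x;x'-x)\ge-\zeta$ for all $x'\in X$, that is,

$$\langle\nabla F_i(x),x'-x\rangle\ge-\zeta\qquad\forall x'\in X,\ \forall i\in\mathcal A(x). \tag{1.2}$$

For $\zeta=0$ this is D-stationarity [12, Proposition 1].

## 2. Technical preliminaries

We use two known results. First, rational convex quadratic programs can be solved exactly in polynomial time [10]. Second, the following problem, ITER, is PLS-complete [14] (see also [4]). The input is a Boolean circuit computing a map $S$ from $\{0,\dots,N-1\}$ to itself, with $S(v)\ge v$ for all $v$ and $S(0)>0$. Call $v$ *live* if $S(v)>v$. A *solution* is a live $v$ for which $S(v)$ is not live.

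Call $x\in X$ *basic* if, for some $i$ and some set $J$ of constraints, it is the unique minimizer of $F_i$ on $\{x':A_Jx'=b_J\}$. A basic point is determined by a linear system in the data, so it is rational and has polynomial size.

**PROPOSITION 1.** *Given $i$ and a rational $x\in X$, one can compute in polynomial time a basic point $x'$ with $F_i(x')\le F_i(x)$.*

*Proof.* Let $J$ be the set of constraints active at $x$. If $\nabla^2F_i$ is positive definite on $\ker A_J$, move toward the minimizer $x^J$ of $F_i$ on $\{A_Jx'=b_J\}$. Otherwise compute, from $J$ and the data, a nonzero $d\in\ker A_J$ with $\langle d,\nabla^2F_i\,d\rangle\le0$. Choose its sign so that $\langle\nabla F_i(x),d\rangle\le0$, and move along $d$. Stop on reaching $x^J$, which is then basic, or a new constraint. In the latter case, repeat. The value of $F_i$ never increases, and each repetition lowers $\dim\ker A_J$.

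To bound sizes, put $\tilde x=(x,1)$ and $\tilde d=(x^J,1)$ or $(d,0)$, and write the new constraint as $\langle\tilde a,\cdot\rangle=0$. The new point has homogeneous coordinates $\langle\tilde a,\tilde d\rangle\tilde x-\langle\tilde a,\tilde x\rangle\tilde d$. Thus all intermediate points arise from at most $n$ linear maps of polynomial size. ∎

**COROLLARY 1.** *The following statements hold:*

(i) *$\mathrm{DS}(g)$ belongs to PLS.*

(ii) *If all pieces have the same Hessian, finding a critical point of* (1.1) *belongs to CLS.*

*Proof.* (i) Take as candidates the points of $X$ that obey the size bound for basic points. Proposition 1 supplies a first candidate. The values of $F$ at candidates have polynomial size, so scaling and rounding turn $F$ into an integer potential with the same ordering.

Condition (1.2) with $\zeta=0$ is checked by linear programming. If it fails, we obtain $i\in\mathcal A(x)$ and a vertex $x'$ with $\langle\nabla F_i(x),x'-x\rangle<0$. Minimizing $F_i$ on $[x,x']$ and applying Proposition 1 gives a candidate $x''$ with $F(x'')\le F_i(x'')<F_i(x)=F(x)$.

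(ii) For $\mu$ in the unit simplex, $f_s(x)-\sum_i\mu_i\psi_i(x)$ agrees with a quadratic in $(x,\mu)$. At a KKT point over the product of $X$ and the simplex, $\mu$ is supported on $\mathcal A(x)$ and $\sum_i\mu_i\nabla\psi_i(x)\in\partial f(x)$. Hence $x$ is critical. Finding such a KKT point lies in CLS [5]. ∎

## 3. The polynomially solvable cases

In this section each $\mathcal G_i$ is a point or a line, and the lines are all parallel or all pass through one point. We reduce (1.1) to a search in one variable by defining a convex function $\rho$ on $\Re^n$ and a function $\phi:\Re\to(-\infty,\infty]$.

*Case 1 (the lines, if any, are parallel).* All Hessians are multiples of $aa^T$ for one rational $a\neq0$. Set

$$\rho(x)=\langle a,x\rangle,\qquad \phi(r)=\min\{F(x):\rho(x)=r\}.$$

*Case 2 (the lines are concurrent and not all parallel).* Their common point is rational. Subtracting one linear function from $f_s$ and from every piece moves it to the origin and leaves $F$ unchanged. Then $\psi_i(x)=h_i(\langle a_i,x\rangle)$ with rational $a_i$ and univariate convex quadratics $h_i$. Set

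$$\rho(x)=g(x),\qquad \phi(r)=\min\{f(x):g(x)\ge r\}-r.$$

In both cases $\phi$ is lower semicontinuous and

$$\phi(\rho(x))\le F(x)\qquad\forall x\in X. \tag{3.1}$$

We apply a classical bracketing search to $\phi$.

**ALGORITHM 1.**

(0) Compute a minimizer $x^0$ of $f$, an integer $C>\max_X|\rho|$, and a bound $H$ on the denominators of $\rho$ at basic points. Set $(r_-,r_0,r_+)=(-C,\rho(x^0),C)$.

(1) While $r_+-r_-\ge H^{-2}$, consider the five numbers $r_-$, $(r_-+r_0)/2$, $r_0$, $(r_0+r_+)/2$, $r_+$. Replace $r_0$ by the largest of them at which $\phi$ is least, and $r_\pm$ by its two neighbors.

(2) Find the rational $r^*\in[r_-,r_+]$ with denominator at most $H$. Output a rational point attaining the minimum that defines $\phi(r^*)$.

**THEOREM 1.** *Suppose that each $\mathcal G_i$ is a point or a line, and that the lines are all parallel or all pass through one point. Then Algorithm 1 computes a local minimizer of* (1.1)*, and hence a D-stationary point, in polynomial time.*

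*Proof.* We first show that $\phi$ can be evaluated exactly at rational $r$. In Case 1 every piece is affine on $\{\rho=r\}$, so $I$ convex quadratic programs suffice.

In Case 2 each set $\{\psi_i\ge r\}$ is empty, the whole space, or a union of at most two half-spaces $\{\pm\langle a_i,x\rangle\ge\beta\}$. Here $\beta$ is rational or a quadratic irrational. Consider the minimum of $f$ on such a half-space as a function of $\beta$. For each choice of active constraints, the $\beta$ for which the KKT system is solvable form a projection of a rational polyhedron. This is an interval whose finite endpoints are rationals of polynomial size, and the minimum is quadratic in $\beta$ on it.

By Liouville's inequality, an irrational $\beta$ is at distance at least $2^{-\mathrm{poly}}$ from all these endpoints. The minimum at $\beta$ is therefore found by interpolation from three nearby rationals, or is infinite if theirs are. The resulting quadratic irrationals can be compared exactly in polynomial time.

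The relations $\phi(r_0)\le\phi(r_-)$ and $\phi(r_0)<\phi(r_+)$ hold initially. They ensure that step (1) selects an inner number, and that step preserves them. Each round halves the larger of the two gaps, so there are polynomially many rounds. At the end, the largest minimizer $\bar r$ of $\phi$ on $[r_-,r_+]$ is interior.

Any $x$ attaining $\phi(\bar r)$ has $\rho(x)=\bar r$. In Case 2 this holds because $g(x)>\bar r$ would give $\phi(\bar r+t)\le\phi(\bar r)-t$ for small $t>0$. So these points form the nonempty closed set

$$T=\{x\in X:\rho(x)=\bar r,\ F(x)=\phi(\bar r)\}.$$

By (3.1), every point of $T$ is a local minimizer of $F$. Moreover, for $x'\in X$ near $T$,

$$F(x')\le\phi(\bar r)\quad\Longrightarrow\quad F(x')=\phi(\bar r)\ \text{ and }\ \rho(x')\le\bar r. \tag{3.2}$$

We claim that $T$ contains a basic point. Choose $x\in T$ whose minimal face $E$ in $X$ has least dimension, and let $i\in\mathcal A(x)$. Then $x$ minimizes the quadratic $F_i$ locally, hence globally, on the affine hull of $E$. If the minimizer is not unique, $F_i$ is constant on a chord of $E$ with $x$ in its relative interior. On this chord $F\le\phi(\bar r)$.

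By (3.2), the restriction of $\rho$ to the chord has a local maximum at each point of $T$. Being convex, it is constant near each such point in the relative interior. Thus $T$ is open and closed in the relative interior of the chord, and it contains the endpoints. These lie in smaller faces, a contradiction.

It follows that $\bar r$ has denominator at most $H$. It is the only such number in $[r_-,r_+]$, and continued fractions find it. In Case 2 the basic point is rational and satisfies $\psi_i(x)=\bar r$, so $\{\psi_i\ge\bar r\}$ has a rational description. In both cases, therefore, rational convex quadratic programs return a point of $T$. ∎

## 4. Imitating smooth functions by linear programs

An *LP function* is a function $p(y)=\min\{c(y,z):(y,z)\in P\}$, specified by a rational affine $c$ and a rational polytope $P$. Such functions are convex. Sums, positive multiples, maxima, affine substitutions, restrictions to boxes, and partial minima are obtained by the usual linear programming constructions.

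We say that $p$ *$\epsilon$-imitates* a differentiable function $H$ on a box $Y$ if $p$ is finite near $Y$ and

$$|p(y)-H(y)|\le\epsilon,\qquad\|v-\nabla H(y)\|\le\epsilon\qquad\forall y\in Y,\ \forall v\in\partial p(y).$$

*Assumption 2.* $Y\subset\Re^2$ is a rational box in the interior of a rational square $Y'$. The gradient of $\Phi$ is $\Lambda$-Lipschitz on $Y'$ for a given integer $\Lambda\ge1$. At rational points, $\Phi$ and $\nabla\Phi$ are rational and computable in time polynomial in the sizes of the point and of a description of $\Phi$.

Our goal is to imitate $\Phi$ plus a sufficiently convex quadratic. The method is adapted from [5]. Taking a maximum over shifted grids, and encoding gates by quadratics with geometric weights so that optimality conditions perform backpropagation, are ideas from that paper. We use tangent planes in place of its mesa functions and then pass to a linear program.

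A *circuit* with input $\xi\in\Re^2$ consists of gates $z_j=[\ell_j(\xi,z_1,\dots,z_{j-1})]_+$, $j=1,\dots,m$, and an output $o(\xi,z)$. The functions $\ell_j$ and $o$ are affine with integer coefficients. For $\theta\in[0,1]^m$, let $\nabla^\theta$ denote the gradient in $\xi$ given by the chain rule when gate $j$ is assigned slope $\theta_j$. Put $\gamma=1/144$. We call $\theta$ *admissible* at $\xi$ if $\theta_j=1$ whenever $\ell_j\ge\gamma$, and $\theta_j=0$ whenever $\ell_j\le-\gamma$.

For an integer $J\ge1$, let $\bar N=12\cdot2^J-1$ and $\Xi=[0,\bar N]^2$. Write $Y'=y^0+h\Xi$, and define

$$\Psi(\xi)=\frac{\Phi(y^0+h\xi)}{\Lambda h^2}+\|\xi\|^2 .$$

This function is $1$-strongly convex on $\Xi$, and its gradient is $3$-Lipschitz.

**PROPOSITION 2.** *Under Assumption 2, one can construct, in time polynomial in $J$ and the input size, a circuit such that $\|\nabla^\theta o-\nabla\Psi(\xi)\|\le13$ for all $\xi\in\Xi$ and all admissible $\theta$.*

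*Proof.* For an integer point $a\in\Xi$, obtain $T_a(\xi)$ from $\Psi(a)+\langle\nabla\Psi(a),\xi-a\rangle$ by rounding $\Psi(a)$ and the entries of $\nabla\Psi(a)$ to nearest integers. With $t=\|\xi-a\|$,

$$\tfrac12t^2-\tfrac{t}{\sqrt2}-\tfrac12\le\Psi(\xi)-T_a(\xi)\le\tfrac32t^2+\tfrac t{\sqrt2}+\tfrac12 .$$

Hence an integer point nearest to $\xi$ satisfies $T_a(\xi)\ge\Psi(\xi)-2$, and

$$T_a(\xi)\ge\Psi(\xi)-3\quad\Longrightarrow\quad\|\xi-a\|\le4\ \text{ and }\ \|\nabla T_a-\nabla\Psi(\xi)\|\le13. \tag{4.1}$$

We build one subcircuit for each $c\in\{0,\dots,11\}^2$. For $l=1,2$, start from $r_{l,J}=\xi_l-c_l$, and for $j=J-1,\dots,0$ set

$$b_{l,j}=[r_{l,j+1}-12\cdot2^j+6]_+-[r_{l,j+1}-12\cdot2^j+5]_+,\qquad r_{l,j}=r_{l,j+1}-12\cdot2^jb_{l,j}.$$

The vector $b$ always lies in $[0,1]^{2J}$. A binary vector $b'$ encodes the point $a(b')\in\Xi$ with coordinates $c_l+12\sum_j2^jb'_{l,j}$. If $\|\xi-a(b')\|\le4$, induction shows that $r_{l,j+1}-12\cdot2^j$ is at least $-4$ when $b'_{l,j}=1$, and at most $-8$ otherwise. The two gates of each bit then have arguments of the same sign and of modulus at least $1$. Consequently,

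$$\|\xi-a(b')\|\le4\quad\Longrightarrow\quad b=b'\ \text{ and }\ \nabla^\theta b=0. \tag{4.2}$$

A Boolean circuit of polynomial size computes the binary digits of the positive and negative parts of the coefficients of $T_{a(b)}$. Implement NOT by $1-d$ and AND by $[d+d'-1]_+$. Multiply a digit $d$ by $\xi_l$ through

$$[\xi_l+1-(\bar N+2)(1-d)]_+-d,$$

whose gate has an argument of modulus at least $1$ for binary $d$. This gives a circuit $\Theta(\xi,b)$ that equals $T_{a(b)}(\xi)$ for binary $b$. If also $\nabla^\theta b=0$, then $\nabla^\theta\Theta=\nabla T_{a(b)}$.

From the coefficients, compute an integer Lipschitz constant $K_0$ of $\Theta$ in $b$ for the $\ell_1$-norm. It has polynomial size. Using $\min\{t,1-t\}=t-[2t-1]_+$, form

$$o_c=\Theta(\xi,b)-K_0\sum_{l,j}\min\{b_{l,j},1-b_{l,j}\}.$$

If $b'$ is a nearest binary vector to $b$, then $o_c\le T_{a(b')}(\xi)$. So by (4.1) and (4.2), $o_c\ge\Psi(\xi)-3$ implies $\|\nabla^\theta o_c-\nabla\Psi(\xi)\|\le13$. Also, (4.2) gives $o_c\ge\Psi(\xi)-2$ when $c$ is the residue modulo $12$ of a nearest integer point.

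Finally, compute $o=\max_co_c$ by $143$ uses of $\max\{t,t'\}=t+[t'-t]_+$. At each use, an admissible slope gives positive weight only to arguments within $\gamma$ of the larger one. Thus $\nabla^\theta o$ is a convex combination of vectors $\nabla^\theta o_c$ with $o_c\ge o-143\gamma\ge\Psi(\xi)-3$. ∎

**THEOREM 2.** *Let Assumption 2 hold and let $\epsilon>0$ be rational. The following can be computed in polynomial time:*

(i) *for any rational convex quadratic $\psi$ on $\Re^2$, an LP function that $\epsilon$-imitates $\psi$ on $Y$;*

(ii) *an integer $M$ and then, for any rational quadratic $\psi$ with $\psi-M\|\cdot\|^2$ convex, an LP function that $\epsilon$-imitates $\psi+\Phi$ on $Y$.*

*Proof.* Choose a rational $\epsilon'>0$ with $2\epsilon'(1+\operatorname{diam}Y)\le\epsilon$. Take the circuit of Proposition 2 with $J$ so large that $13\Lambda h\le\epsilon'$. We first turn it into a convex quadratic program.

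Let $W\ge1$ be an integer bounding the sum of the moduli of all its coefficients. Put $B=(1+W)^{m+1}$, $\Gamma=288B^2$, and $\Gamma_j=\Gamma^{m+1-j}$. With $\ell_j=\ell_j(\xi,u)$, define

$$Q(\xi,u,v)=o(\xi,u)+\sum_{j=1}^m\Gamma_jE_j,\qquad E_j=\tfrac12(u_j-v_j-\ell_j)^2+u_jv_j .$$

Restrict $(u,v)$ to the box $Z$ given by $0\le u_j,v_j\le U_j$. The integers $U_j$ are chosen recursively so that $|\ell_j|\le U_j-1$ on $\Xi\times Z$.

The quadratic part of $E_j$ is at least

$$\tfrac14(u_j^2+v_j^2)-\tfrac32W^2\Big(\|\xi\|^2+\sum_{l<j}u_l^2\Big).$$

Since $\sum_{l>j}\Gamma_l\le2\Gamma_j/\Gamma$ and $\Gamma>12W^2$, the function $Q+\Gamma^{m+1}\|\xi\|^2$ is convex, and strictly convex in $(u,v)$. By Danskin's theorem, $\bar Q(\xi)=\min_ZQ(\xi,\cdot)$ is continuously differentiable, and its gradient is $\nabla_\xi Q$ at the minimizer.

At this minimizer, $\partial E_j/\partial v_j=v_j+\ell_j$ gives $v_j=[-\ell_j]_+$. Hence $\partial E_j/\partial\ell_j=[\ell_j]_+-u_j$. Put

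$$\lambda_j=\frac{\partial o}{\partial u_j}+\sum_{l>j}\Gamma_l\big([\ell_l]_+-u_l\big)\frac{\partial\ell_l}{\partial u_j}.$$

Optimality in $u_j$ says that $u_j$ is the projection of $\ell_j-\lambda_j/\Gamma_j$ onto $[0,U_j]$. Backward induction on $j$ now gives

$$|\lambda_j|\le W\Big(1+\sum_{l>j}|\lambda_l|\Big)\le B,\qquad u_j=[\ell_j-\lambda_j/\Gamma_j]_+,\qquad\Gamma_j\big([\ell_j]_+-u_j\big)=\theta_j\lambda_j. \tag{4.3}$$

Here $\theta_j\in[0,1]$ is the slope of $[\cdot]_+$ between $\ell_j$ and $\ell_j-\lambda_j/\Gamma_j$. It is arbitrary if $\lambda_j=0$.

Let $z$ denote the exact gate values at $\xi$. Since $|u_j-[\ell_j]_+|\le B/\Gamma$, forward induction gives $|\ell_j(\xi,u)-\ell_j(\xi,z)|\le B^2/\Gamma$. Both points defining $\theta_j$ are therefore within $2B^2/\Gamma=\gamma$ of $\ell_j(\xi,z)$, so $\theta$ can be taken admissible. By (4.3), the recursion for $\lambda$ is the chain rule in reverse order, and

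$$\nabla\bar Q(\xi)=\nabla_\xi o+\sum_j\theta_j\lambda_j\nabla_\xi\ell_j=\nabla^\theta o .$$

Set $M=\Lambda(1+\Gamma^{m+1})$. Given $\psi$ as in (ii), substitute $\xi=(y-y^0)/h$ and let

$$q=\Lambda h^2\big(Q+\Gamma^{m+1}\|\xi\|^2\big)+\psi(y)-M\|y-y^0\|^2,\qquad H=\psi+\Phi .$$

Then $q$ is a convex quadratic. By Proposition 2, $\bar q(y)=\min_Zq(y,\cdot)$ satisfies $\|\nabla\bar q-\nabla H\|\le13\Lambda h\le\epsilon'$ on $Y'$. For (i), take $q=\bar q=H=\psi$ instead.

It remains to pass to a linear program. We use the folding construction of [2, 19]. For $t_0\in[0,1]$, consider

$$\min\Big\{t_0-\sum_{j=1}^d4^{-j}t_j:\ 0\le t_j\le\min\{2t_{j-1},\,2-2t_{j-1}\},\ j=1,\dots,d\Big\}.$$

Feasible points satisfy $t_j+t_j(1-t_j)\le4t_{j-1}(1-t_{j-1})$, with equality at the upper bound for $t_j$. Summing with weights $4^{-j}$ shows that the optimal value lies in $[t_0^2,\,t_0^2+4^{-d-1}]$.

A rational $LDL^T$ factorization writes $q$ as an affine function plus a nonnegative combination of squares of linear forms. So for any rational $\delta>0$ we obtain in polynomial time an LP function $p$ with $|p-\bar q|\le\delta$ on $Y'$.

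Let $\Lambda'>0$ be a Lipschitz constant of $\nabla H$ on $Y'$. Choose a rational $t$ with $0<t\le\min\{\epsilon'/\Lambda',\operatorname{dist}(Y,\partial Y')\}$, and take $\delta=t\epsilon'/4$. For $y\in Y$, $v\in\partial p(y)$, and a unit vector $e$,

$$t\langle v,e\rangle\le\bar q(y+te)-\bar q(y)+2\delta\le t\langle\nabla H(y),e\rangle+t\epsilon'+\tfrac12\Lambda't^2+2\delta .$$

Thus $\|v-\nabla H(y)\|\le2\epsilon'$, and $p-H$ is $2\epsilon'$-Lipschitz on $Y$. Adding a constant so that $p=H$ at one corner of $Y$ completes the proof. ∎

## 5. The PLS-complete cases

Our two reductions need only the following local condition.

*Assumption 3.* There is an open ball $\mathcal B\subset\Re^k$ on which $g=\max\{\psi_1,\psi_2\}$ and $\psi_1-\psi_2$ takes both signs.

We work in local coordinates. Let $Y$ be a rational box, $\pi$ a rational affine map with $\pi(Y)\subset\mathcal B$, $K>0$ a rational number, and $\ell$ a rational affine function. Put $\tilde\psi_i=K\psi_i\circ\pi-\ell$ for $i=1,2$.

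**PROPOSITION 3.** *Let Assumption 3 hold, let $\tilde f$ be an LP function with domain $Y$, and let $\kappa>0$ be rational. One can construct in polynomial time an instance of* (1.1) *with affine $f_s$, and a rational $\zeta>0$, with the following property. Each $\zeta$-D-stationary point has a prescribed block of coordinates within distance $\kappa$ of some $y\in Y$ that satisfies*

$$\tilde\psi_i(y)\ge\tilde\psi_{3-i}(y)-\kappa,\qquad\operatorname{dist}\big(\nabla\tilde\psi_i(y),\partial\tilde f(y)\big)\le\kappa\qquad\text{for some }i\in\{1,2\}. \tag{5.1}$$

*Proof.* Write $\tilde f(y)=\min\{c(y,z):(y,z)\in P\}$. Take $X=\{(\pi(y),y,z):(y,z)\in P\}$ and $f_s=(c+\ell)/K$. Let $(\pi(\hat y),\hat y,\hat z)$ be $\zeta$-D-stationary. Some $i\in\{1,2\}$ is active there, and (1.2) gives

$$\tilde f(y')\ge\tilde f(\hat y)+\langle\nabla\tilde\psi_i(\hat y),y'-\hat y\rangle-K\zeta\qquad\forall y'.$$

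By the Brøndsted–Rockafellar theorem [3], there are $y\in Y$ and $v\in\partial\tilde f(y)$ such that $\|y-\hat y\|$ and $\|v-\nabla\tilde\psi_i(\hat y)\|$ are at most $\sqrt{K\zeta}$. Let $C$ be a common Lipschitz constant on $Y$ of $\tilde\psi_1$, $\tilde\psi_2$, and their gradients. Then $\zeta=\kappa^2/(K(1+2C)^2)$ suffices. ∎

Fix an instance $S$ of ITER and put $R=2N\ge4$. Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right, and let $\beta(t)=\sigma(1-|t|)$. Both functions have Lipschitz derivatives, bounded in modulus by $3/2$. Every constant chosen below has size polynomial in that of $S$.

### 5.1. A piece of rank at least two

We take $\tilde f$ close to $\max\{\tilde\psi_1+\Phi_1,\tilde\psi_2+\Phi_2\}$. The objective then resembles $\Phi_1$ on one side of the kink and $\Phi_2$ on the other, and descent can cross the kink toward the lower side. The function $\Phi_1$ contains trenches that encode $S$, a compact variant of the labyrinth of [4]. The function $\Phi_2$ is affine and leads back to the first trench.

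For each live $v$, define subsets of $\mathbb Z^2$ by

$$\mathrm{Col}_v=\{(2v,l):l\le2v+2\},$$

$$\mathrm{Row}_v=\{(j,2v+2):2v\le j\le2S(v)\}\setminus\{(2u+1,2v+2):u>v,\ u\text{ live}\}.$$

Let $\mathcal W$ be the union of all these sets, and put

$$w(s,t)=\sum_{(j,l)\in\mathcal W}\beta(s-j)\beta(t-l).$$

At most four terms are nonzero at any point, and membership in $\mathcal W$ is decidable in polynomial time. The function $w$ vanishes when $s\ge R-1$ or $t\ge R-1$. For $t\le1$ it does not depend on $t$, and $w(0,t)=1$.

**PROPOSITION 4.** *If $\partial_sw(s,t)<0$ and $\partial_tw(s,t)<0$, then $|t-(2v+2)|\le1$ for a solution $v$ of ITER.*

*Proof.* Let $[j,j+1]\times[l,l+1]$ be an integer cell containing $(s,t)$. Call an edge of the cell a *drop* if its left or lower end lies in $\mathcal W$ and its other end does not. On the cell, $\partial_sw$ is a nonnegative combination of the increments of the indicator of $\mathcal W$ along the two horizontal edges. The same holds for $\partial_tw$ and the vertical edges. So the cell has both a horizontal and a vertical drop.

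Let the horizontal drop start at $(j,l')$, where $l'\in\{l,l+1\}$. Each point of $\mathcal W$ with odd first coordinate has its right neighbor in the same row. Hence $j=2u$ for some $u$.

Suppose that $u$ is live. Points of $\mathcal W$ with first coordinate $2u$ have height at most $2u+2$, and $(2u+1,2u+2)\in\mathrm{Row}_u$. Thus $l\le l'\le2u+1$. Then $(2u,l+1)\in\mathrm{Col}_u$, so the left edge is not a drop. Also $(2u+1,l)\notin\mathcal W$, because this position is removed from every row with index below $u$. So the right edge is not a drop either, a contradiction.

Therefore $u$ is not live, and $(2u,l')\in\mathrm{Row}_v$ for a live $v$ with $l'=2v+2$. Its right neighbor can be missing only if $u=S(v)$. Hence $v$ is a solution. ∎

**THEOREM 3.** *Let Assumption 3 hold and suppose that $\dim\mathcal G_1\ge2$. Then finding a $\zeta$-D-stationary point of* (1.1)*, with $\zeta>0$ given in binary, is PLS-hard even for affine $f_s$.*

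*Proof.* Write $y=(s,t)$. Let $Y=[0,R]\times[-1,R]$, $\epsilon=\kappa=1/32$, and

$$\Phi_1=-s-t-6R\,w(s,t)+2\sigma(s-R+1)(t-R),\qquad\Phi_2=s-t-5R .$$

The function $\Phi_1$ satisfies Assumption 2. Take $\Lambda$ large enough to also bound $|\Phi_i|$ and $\|\nabla\Phi_i\|$ on $Y$, and let $M$ be given by Theorem 2. For $|t|\le1/2$,

$$\Phi_1-\Phi_2=-R\ \text{ if }s=0,\qquad\Phi_1-\Phi_2\ge R-1\ \text{ if }R-1\le s\le R. \tag{5.2}$$

We next choose coordinates in which the kink is nearly the line $t=0$. Let $\Delta=\psi_1-\psi_2$. Pick rational $x^\pm\in\mathcal B$ with $\pm\Delta(x^\pm)>0$ such that $e=x^+-x^-$ is not in the kernel of $\nabla^2\psi_1$. On $[x^-,x^+]$, the quadratic $\Delta$ has a simple zero $\bar x$. Since $\nabla^2\psi_1$ has rank at least two, it is positive definite on some rational plane containing $e$. Choose a basis $\bar U\in\Re^{k\times2}$ of this plane with $\bar U^T\nabla\Delta(\bar x)=(0,1)^T$. The entries of $\bar x$ and $\bar U$ can be taken to be fixed algebraic numbers.

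For small rational $\lambda>0$, compute rational $x^\lambda$ and $U^\lambda$ within $\lambda^2$ of $\bar x$ and $\bar U$. Set $\pi(y)=x^\lambda+\lambda U^\lambda y$ and $r=\lambda^{-1}\Delta\circ\pi$. On $Y$, the function $r-t$ and its gradient are $O(\lambda R^2)$. Take $\lambda$ to be a sufficiently small constant times $R^{-2}$. Then $\pi(Y)\subset\mathcal B$, the eigenvalues of $\nabla^2(\psi_1\circ\pi)$ are at least a positive constant times $\lambda^2$, and

$$|r-t|\le\tfrac14,\qquad\|\nabla r-(0,1)\|\le\tfrac14\qquad\text{on }Y. \tag{5.3}$$

Let $\ell=0$. Take $K$ so large that $\tilde\psi_1-M\|\cdot\|^2$ is convex and $\omega:=K\lambda\ge64\Lambda^2$. Note that $\tilde\psi_1-\tilde\psi_2=\omega r$.

Theorem 2 gives LP functions $p_i$ that $\epsilon$-imitate $\tilde\psi_i+\Phi_i$ on $Y$, by part (ii) for $i=1$ and part (i) for $i=2$. Let $\tilde f$ be the restriction of $\max\{p_1,p_2\}$ to $Y$, and let $y$ and $i$ satisfy (5.1). By the subdifferential rule for a maximum, there is $\mu\in[0,1]$ such that

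$$u=\mu\nabla(\tilde\psi_1+\Phi_1)(y)+(1-\mu)\nabla(\tilde\psi_2+\Phi_2)(y)-\nabla\tilde\psi_i(y)$$

satisfies

$$\langle u,d\rangle\ge-2\epsilon\|d\|\quad\text{for every feasible direction $d$ of $Y$ at $y$}, \tag{5.4}$$

and such that

$$\mu>0\ \Rightarrow\ \omega r+\Phi_1-\Phi_2\ge-2\epsilon,\qquad\mu<1\ \Rightarrow\ \omega r+\Phi_1-\Phi_2\le2\epsilon. \tag{5.5}$$

If $i=1$, then $\omega r\ge-\epsilon$, and so $t\ge-1/2$ by (5.3). If $i=2$, then $\omega r\le\epsilon$ and $t\le1/2$. We distinguish four cases.

*Case 1 ($i=2$, $\mu=0$).* Here $u=(1,-1)$, and $d=(0,1)$ violates (5.4).

*Case 2 ($i=2$, $\mu>0$).* By (5.5), $\omega r\ge-3\Lambda$, so $|t|\le1/2$. Also $\Phi_1-\Phi_2\ge-3\epsilon$, so $s>0$ by (5.2). We have

$$u=\mu(\nabla\Phi_1+\omega\nabla r)+(1-\mu)(1,-1).$$

Applying (5.4) to $d=(0,-1)$ gives $\frac34\mu\omega\le3\Lambda$, and thus $\mu\le1/(16\Lambda)$. The direction $d=(-1,\partial_sr/\partial_tr)$ is feasible and orthogonal to $\nabla r$, with $|d_2|\le1/3$ and $\|d\|\le2$. Hence $\langle u,d\rangle\le2\mu\Lambda-\frac23(1-\mu)\le-\frac12$, which violates (5.4).

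*Case 3 ($i=1$, $\mu<1$).* By (5.5), $\omega r\le3\Lambda$, so $|t|\le1/2$. Also $\Phi_1-\Phi_2\le3\epsilon$, so $s<R-1$ by (5.2). Then $\partial_t\Phi_1=\partial_t\Phi_2=-1$, and $u_2=-1-(1-\mu)\omega\,\partial_tr\le-1$. The direction $(0,1)$ violates (5.4).

*Case 4 ($i=1$, $\mu=1$).* Here $u=\nabla\Phi_1$. If $s>R-1$, then $u_1\le-1$, which forces $s=R$. But then $u_2=1$, and $(0,-1)$ violates (5.4). So $s\le R-1$ and $u=(-1,-1)-6R\nabla w$. The direction $(1,0)$ gives $\partial_sw<0$. This forces $t<R$, and the direction $(0,1)$ gives $\partial_tw<0$.

Only Case 4 can occur. By Propositions 3 and 4, a $\zeta$-D-stationary point of the constructed instance yields a number within distance $2$ of $2v+2$ for a solution $v$. Testing the few candidates finds a solution. ∎

### 5.2. Two skew pieces of rank one

A piece of rank one cannot carry the trenches of section 5.1. Instead, we let the two pieces take turns. The first holds a node of ITER in $y_1$ and draws $y_2$ to its successor. The second does the same with $y_1$ and $y_2$ exchanged. Skewness provides a third variable, which passes control to the piece holding the better node.

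Define

$$V(s)=-\sum_{v\text{ live}}(v+1)\beta(s-2v),\qquad\tau(s)=\sum_{v\text{ live}}2S(v)\,\sigma(2-4|s-2v|).$$

Then $|V'|\le R$, $V'(0)=V'(R)=0$, $0\le\tau\le R$, and $|\tau'|\le6R$.

**PROPOSITION 5.** *If $|V'(s)|\le1/4$ and $V(s)\le V(\tau(s))+1/2$, then $|s-2v|\le1/4$ for a solution $v$ of ITER.*

*Proof.* Since $V(0)=-1$, we cannot have both $\tau(s)=0$ and $V(s)\ge-1/4$. In particular, $e=|s-2v|<1$ for some live $v$. Then

$$|V(s)|=(v+1)(1-e)^2(1+2e),\qquad|V'(s)|=6(v+1)e(1-e).$$

If $e\ge1/2$, then $\tau(s)=0$ and $|V(s)|\le|V'(s)|\le1/4$, which was just excluded. If $1/4\le e\le1/2$, then $|V'(s)|\ge9/8$. Hence $e<1/4$ and $\tau(s)=2S(v)$. If $S(v)$ were live, we would have $V(\tau(s))\le-(v+2)\le V(s)-1$, contrary to the hypothesis. ∎

**THEOREM 4.** *Let Assumption 3 hold and suppose that $\mathcal G_1$ and $\mathcal G_2$ are skew lines. Then finding a $\zeta$-D-stationary point of* (1.1)*, with $\zeta>0$ given in binary, is PLS-hard even for affine $f_s$.*

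*Proof.* Write $\nabla^2\psi_i=2c_ia_ia_i^T$ with rational $a_i$ and rational $c_i>0$. Skewness means that $a_1$, $a_2$, and $\nabla\psi_1(x)-\nabla\psi_2(x)$ are linearly independent for every $x$. So along some rational direction orthogonal to $a_1$ and $a_2$, the function $\psi_1-\psi_2$ has a constant nonzero slope. Starting from a rational point close to a zero in $\mathcal B$ and moving in this direction, we find a rational zero $\bar x\in\mathcal B$.

Put $a_3=\frac12(\nabla\psi_1(\bar x)-\nabla\psi_2(\bar x))$. Choose rational vectors $e_1,e_2,e_3$ with $\langle a_j,e_l\rangle=1$ for $j=l$ and $\langle a_j,e_l\rangle=0$ otherwise. For rational $\lambda,K'>0$, let

$$\pi(y)=\bar x+\lambda y_1e_1+\lambda y_2e_2+(\lambda^2/K')y_3e_3,\qquad K=K'/\lambda^2 .$$

Let $\ell$ be the average of the linearizations of $K\psi_1\circ\pi$ and $K\psi_2\circ\pi$ at $0$. With $M_i=K'c_i$, we obtain

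$$\tilde\psi_1=M_1y_1^2+y_3,\qquad\tilde\psi_2=M_2y_2^2-y_3 .$$

These functions do not depend on $\lambda$. We may therefore choose $\lambda$ last, to ensure that $\pi(Y)\subset\mathcal B$.

Let $\epsilon=1/(8R)$. Apply Theorem 2 to $\Phi(s,t)=V(s)-t\,\tau(s)$ on $[0,R]\times[0,1]$. Enlarge the resulting $M$ so that $M\ge R^2/\epsilon$, and choose $K'$ so that $M_1,M_2\ge M$. We obtain LP functions $p_i$ that $\epsilon$-imitate $\Phi(s,t)+M_is^2+Mt^2$. On $[0,R]^2$, set

$$P_1(y_1,y_2)=p_1\Big(y_1,\frac{y_2}{2M}\Big),\qquad P_2(y_1,y_2)=p_2\Big(y_2,\frac{y_1}{2M}\Big).$$

The second argument $t$ satisfies $0\le t\le\epsilon/(2R)$ and $Mt^2\le\epsilon/4$. Hence, for $v\in\partial P_1(y_1,y_2)$,

$$|P_1-M_1y_1^2-V(y_1)|\le2\epsilon, \tag{5.6}$$

$$|v_1-2M_1y_1-V'(y_1)|\le4\epsilon,\qquad|2Mv_2-y_2+\tau(y_1)|\le\epsilon. \tag{5.7}$$

The same estimates hold for $P_2$ with the indices exchanged.

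Let $C\ge1$ bound $|P_1|$, $|P_2|$, and the norms of their subgradients on $[0,R]^2$. Put $\nu=\epsilon/(8MC)$, $\kappa=\nu/2$, and $Y=[0,R]^2\times[-2C,2C]$. On $Y$, define

$$\tilde f(y)=\max\{P_1+(1+\nu)y_3,\ P_2-(1+\nu)y_3\}.$$

Only the first branch is active at $y_3=2C$, and only the second at $y_3=-2C$.

Let $y$ satisfy (5.1). Exchanging the indices and the sign of $y_3$ if necessary, we may assume that $i=1$. There are $v\in\partial P_1$, $v'\in\partial P_2$, a vector $\eta$ in the normal cone of $Y$ at $y$, and weights $\mu,1-\mu\ge0$ supported on the active branches, such that

$$\big\|\big(\mu v+(1-\mu)v',\ (2\mu-1)(1+\nu)\big)+\eta-(2M_1y_1,0,1)\big\|\le\kappa. \tag{5.8}$$

Consider the third coordinate. If $\mu=1$, then $\eta_3\le\kappa-\nu<0$. So $y_3=-2C$, where the first branch is inactive, a contradiction. Thus $\mu<1$ and the second branch is active. It follows that $y_3<2C$ and $\eta_3\le0$, whence $(2\mu-1)(1+\nu)\ge1-\kappa$. We conclude that $0<1-\mu\le\nu<1$.

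Both branches are therefore active, that is, $P_1+2(1+\nu)y_3=P_2$. The first condition in (5.1) reads $M_1y_1^2+2y_3\ge M_2y_2^2-\kappa$. Together they give

$$P_1-M_1y_1^2\le P_2-M_2y_2^2+\kappa+4C\nu .$$

Since $\kappa+4C\nu\le\epsilon$, estimate (5.6) and its counterpart yield

$$V(y_1)\le V(y_2)+5\epsilon. \tag{5.9}$$

The first two coordinates of (5.8) give

$$\|v+(\eta_1,\eta_2)-(2M_1y_1,0)\|\le\kappa+2C\nu\le\frac{\epsilon}{2M}.$$

By (5.7), $|V'(y_1)|\le5\epsilon$ if $0<y_1<R$. This also holds at the endpoints, where $V'=0$. Likewise, $y_2-\tau(y_1)\le2\epsilon$ if $y_2>0$, and $y_2-\tau(y_1)\ge-2\epsilon$ if $y_2<R$. Since $0\le\tau\le R$, we have $|y_2-\tau(y_1)|\le2\epsilon$ in all cases.

Combining these bounds with (5.9), we obtain $|V'(y_1)|\le1/4$ and

$$V(y_1)\le V(\tau(y_1))+2R\epsilon+5\epsilon\le V(\tau(y_1))+\tfrac12 .$$

By Propositions 3 and 5, a $\zeta$-D-stationary point of the constructed instance yields a number within distance $1/2$ of $2v$ for a solution $v$ of ITER. ∎

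### 5.3. The classification

**THEOREM 5.** *Let Assumption 1 hold with $I=2$, and suppose that $g$ is nonsmooth. The following statements hold:*

(i) *If $\mathcal G_1$ and $\mathcal G_2$ have dimension at most one and are not skew lines, then $\mathrm{DS}(g)$ is solvable in polynomial time.*

(ii) *Otherwise $\mathrm{DS}(g)$ is PLS-complete. It remains PLS-hard when $f_s$ is affine and only a $\zeta$-D-stationary point is required, with $\zeta>0$ given in binary.*

*Proof.* Two lines that are not skew are parallel or intersect, so (i) follows from Theorem 1. Since $g$ is nonsmooth, $\psi_1-\psi_2$ takes both signs, and Assumption 3 holds for a large ball. Statement (ii) follows from Corollary 1 and Theorems 3 and 4. ∎

For any number of pieces, the rank condition needs no separate assumption on where the kinks lie.

**COROLLARY 2.** *Let Assumption 1 hold. Suppose that $g$ is nonsmooth and agrees on a nonempty open set with a piece whose Hessian has rank at least two. Then the conclusions of Theorem* 5(ii) *hold.*

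*Proof.* We may assume that the pieces are distinct and that the given piece is $\psi_1$. Let $Z$ be the zero set of $\prod_{i<j}(\psi_i-\psi_j)$. Outside a closed semialgebraic set $\Sigma$ of dimension at most $k-2$, the set $Z$ is a smooth hypersurface. The complement of $\Sigma$ is connected.

The open sets $\{x:\mathcal A(x)=\{1\}\}$ and $\{x:g(x)>\psi_1(x)\}$ are nonempty, and their union is dense. Their closures therefore share a point $\bar x\notin\Sigma$, which must lie in $Z$. Near $\bar x$ the complement of $Z$ has two sides, and a single piece is active on each. These pieces are $\psi_1$ and some $\psi_j$ with $j\ne1$. After renumbering, Assumption 3 holds on a small ball around $\bar x$, and Theorem 3 and Corollary 1 apply. ∎

*Remark 1.*

(i) Theorem 1 and Corollary 2 also settle every nonsmooth $g$ whose pieces share one Hessian, for any $I$. The problem is polynomial if this Hessian has rank at most one, and PLS-complete otherwise. By Corollary 1(ii), finding a critical point lies in CLS in both cases.

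(ii) The $(\alpha,\eta)$-D-stationary points of [13] are D-stationary. Computing one is therefore PLS-hard for each $g$ covered by Theorem 5(ii) or Corollary 2.

## 6. Concluding remarks

For a fixed nonsmooth maximum of two convex quadratics, computing a D-stationary point over a polytope is either polynomial or PLS-complete, and the two gradient ranges decide which. Randomization as in [12] reduces the number of subproblems per iteration, but the hardness found here is present with only two. In the skew case it comes entirely from switching between pieces that are easy on their own.

Our reductions use exponentially small tolerances and general polytopes, for which the proximal step takes polynomial time but has no simple formula. They do not address moderate accuracy or a specific regularizer such as the $\ell_1$-norm. For $I\ge3$ the classification is incomplete. After pieces that are active on no open set are discarded, the open cases have only pieces of rank at most one. Their gradient lines are neither all parallel nor concurrent, and no skew pair satisfies Assumption 3.
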